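# Entanglement of purification of random states with a given spectrum, and its transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement needed per copy to prepare a mixed state by local operations and vanishing communication is its regularized entanglement of purification $E_P^\infty$. This cost is determined, up to a universal additive constant, for states on $\mathbb C^{N_1}\otimes\mathbb C^{N_2}$, $2\le N_1\le N_2$, with an arbitrary spectrum and Haar random eigenvectors. With probability at least $1-e^{-N_2}$, both $E_P^\infty$ and the single-copy quantity $E_P$ lie between $\alpha\ln N_1-7$ and $\alpha\ln N_1+\ln 3$, where $\alpha$ is an explicit function of the spectrum. The upper bound holds for every choice of eigenvectors. The lower bound comes from an additive inequality valid for all finite-dimensional bipartite states. The function $\alpha$ has three regions, whose boundaries give transitions as $N_1\to\infty$. For a random tripartite pure state with third dimension $M$, they occur at $M/(N_1N_2)=1/2$ and at $M/(N_1N_2)\approx1.503$. For $M=N_1N_2$, the known limiting densities under large deviations of the smallest and the largest Schmidt eigenvalue give one transition each.

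## I. Introduction

The entanglement of a bipartite pure state is a function of its Schmidt eigenvalues. For random pure states, both its typical value [1] and its large deviations [2] can therefore be found from random matrix theory. Mixed states are harder. Their operational measures involve an optimization, and usually a limit of many copies as well.

Consider a pure state of two systems $A$ and $B$, of dimensions $N$ and $M$. Let $A$ consist of subsystems $1$ and $2$, of dimensions $N_1\le N_2$, so that $N=N_1N_2$. The Schmidt eigenvalues $\lambda_1,\dots,\lambda_N$ form the spectrum of the reduced density matrix $\rho=\rho_{12}$. Bhosale [3] asked how large deviations of these eigenvalues affect the entanglement between $1$ and $2$. For $N=M$ he imposed the constraint $N\lambda_{\min}\ge\zeta$ or $N\lambda_{\max}\le\zeta$. Using a random matrix model and simulations, he found that the partial transpose of $\rho$ becomes positive (PPT) at $\zeta=1/2$ and $\zeta=4-\sqrt6$ respectively. He interpreted the results through monogamy and left a quantitative treatment open.

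In this paper the question is answered, for every spectrum, in terms of the cost of preparing $\rho$. The entanglement of purification [4] and its regularization are

$$
E_P(\rho)=\inf_{\sigma}S(\sigma_{1V}),\qquad E_P^\infty(\rho)=\lim_{n\to\infty}\frac1nE_P(\rho^{\otimes n})\le E_P(\rho). \tag{1}
$$

Here $S$ is the von Neumann entropy, in nats, and $\sigma=\sigma_{12V}$ runs over the finite-dimensional extensions of $\rho$. Equivalently, one minimizes the entanglement between $1V$ and $2W$ over the purifications on $12VW$. It is shown in Ref. [4] that $E_P^\infty$ is the entanglement per copy needed to prepare $\rho$ when the communication per copy vanishes. Classical correlations therefore contribute to this cost too.

The regularization cannot be dropped, because $E_P$ is not additive [5–7]. It has been evaluated in special cases, such as states supported on the symmetric or antisymmetric subspace [8]. For random states whose rank is well below $N$, the results of Ref. [9] on the entanglement of formation show that the single-copy $E_P$ is nearly maximal. They do not control $E_P^\infty$.

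In holography, $E_P$ is conjectured to equal the entanglement wedge cross section [10], as is half the reflected entropy $S_R$ [11]. The closest earlier work is that of Akers, Faulkner, Lin and Rath [12]. They bound $E_P$ below by half the Rényi-2 reflected entropy. For a random tripartite state this gives the leading order of $E_P$ in part of the phase diagram. When $M$ is comparable to $N$, however, their bound stays finite as the dimensions grow, and so does the mutual information. The reflected entropy itself is known in this crossover [13], and in general random tensor networks away from such crossovers [14].

Here $E_P$ and $E_P^\infty$ are found up to an additive constant, for all dimensions and all spectra, when the eigenvectors are Haar random. For example, a Hilbert–Schmidt random state ($M=N$) has bounded mutual information, but costs about $0.557\ln N_1$ per copy for large $N_1$. This is roughly twice $S_R/2$.

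The paper is organized as follows. Section II collects the known facts that are needed. Section III states the main theorem and proves its upper bound. Section IV derives a general additive lower bound, and Sec. V evaluates it for random states. The transitions are obtained in Sec. VI.

## II. Random density matrices and realignment

The states considered are

$$
\rho=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,U^\dagger , \tag{2}
$$

with $U$ Haar distributed on the unitary group $U(N)$. The reduced state of a complex random pure state has this form, with $U$ independent of the eigenvalues [15]. This remains true after conditioning on any event that depends only on the eigenvalues.

Let $x_i=N\lambda_i$ and $\mu=N^{-1}\sum_i\delta_{x_i}$. For this or any other probability measure $\mu$ on $[0,\infty)$ with mean one, $\langle\cdot\rangle$ denotes the average over $\mu$, and $x_{\max}$ is the supremum of the support. Put

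$$
y=\sqrt x,\qquad F=\langle y\rangle^2\le1 .
$$

For a finite spectrum, $F$ is the fidelity between $\rho$ and $I/N$, and $\ln(NF)$ is the log negativity between $A$ and $B$.

For an unconstrained random pure state with $M/N\to Q\in(0,\infty)$, the measure $\mu$ converges in probability to the Marčenko–Pastur law [16],

$$
(1-Q)_+\,\delta_0+\frac{Q}{2\pi x}\sqrt{(x_+-x)(x-x_-)}\,dx,\qquad x_\pm=(1\pm Q^{-1/2})^2. \tag{3}
$$

The operator norm is written $\|\cdot\|$ and the Hilbert–Schmidt norm $\|\cdot\|_2$. The realignment of an operator $T$ on $\mathbb C^{N_1}\otimes\mathbb C^{N_2}$ is the $N_1^2\times N_2^2$ matrix with entries $(T^R)_{ii',jj'}=T_{ij,i'j'}$. Its singular value decomposition gives

$$
T=\sum_a s_a\,E_a\otimes E'_a,\qquad s_a\ge0, \tag{4}
$$

where each of the families $E_a$ and $E'_a$ is Hilbert–Schmidt orthonormal. Define $\|T\|_R=\|T^R\|=\max_a s_a$. This norm satisfies $\|T\|_R\le\|T\|_2$. It is multiplicative under tensor products of bipartite operators.

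## III. Entanglement of purification for a given spectrum

The results are stated first and proved afterwards. Define

$$
\alpha(\mu)=1-\max_{t\ge0}g(t),\qquad g(t)=\frac{t^2}{2}-\big\langle (t-\sqrt x)_+^2\big\rangle . \tag{5}
$$

**Theorem 1.** *Let $2\le N_1\le N_2$. Let $\lambda$ be any probability vector of length $N=N_1N_2$, let $\mu$ be its rescaled empirical measure, and let $\rho$ be given by Eq. (2).*

*(a) For every unitary $U$,*

$$
E_P(\rho)\le\alpha(\mu)\ln N_1+\ln3 .
$$

*(b) If $U$ is Haar distributed then, with probability at least $1-e^{-N_2}$,*

$$
\frac1nE_P(\rho^{\otimes n})\ge\alpha(\mu)\ln N_1-7\qquad\text{for all }n\ge1 .
$$

*On this event,*

$$
\alpha(\mu)\ln N_1-7\le E_P^\infty(\rho)\le E_P(\rho)\le\alpha(\mu)\ln N_1+\ln 3. \tag{6}
$$

**Proposition 1.** *On probability measures on $[0,\infty)$ with mean one, $\alpha$ is continuous under weak convergence. It has three regions.*

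- *Region I: if $\mu(x>0)\le1/2$, then $\alpha=1$.*
- *Region II: if $\mu(x>0)>1/2$ and $x_{\max}>4F$, then $\alpha<\min\{1,2(1-F)\}$.*
- *Region III: if $x_{\max}\le4F$, then $\alpha=2(1-F)$.*

*Moreover, $1-F\le\alpha\le2(1-F)$, and the first inequality is strict unless $\mu=\delta_1$.*

### A. Evaluation of the maximum in Eq. (5)

The derivative $g'(t)=2\langle\min(y,t)\rangle-t$ is concave. It vanishes at $t=0$ and is negative for $t>2\sqrt F$. Hence $g$ is maximal at the largest zero $t_*$ of $g'$, and

$$
0\le t_*\le2\sqrt F\le2 .
$$

Put $a=\min(y,t_*)=t_*-(t_*-y)_+$. The equation $g'(t_*)=0$ says that $\langle a\rangle=\langle(t_*-y)_+\rangle=t_*/2$. It follows that $\langle a^2\rangle=\langle(t_*-y)_+^2\rangle$, and so

$$
1-\alpha=2\langle a\rangle^2-\langle a^2\rangle=\big\langle y\,(t_*-y)_+\big\rangle . \tag{7}
$$

The first expression will give the upper bound and the second the lower bound.

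*Proof of Proposition 1.* The maximum in Eq. (5) can be restricted to $t\in[0,2]$. There the integrand is bounded and continuous in $x$, and uniformly Lipschitz in $t$. This gives continuity.

The function $g'(t)/t$ is nonincreasing and tends to $2\mu(x>0)-1$ as $t\downarrow0$. Since $g(0)=0$, one has $\alpha=1$ if $\mu(x>0)\le1/2$, and $\alpha<1$ otherwise.

Using $\langle y^2\rangle=1$ gives

$$
g(2\sqrt F)=2F-1+\big\langle(y-2\sqrt F)_+^2\big\rangle .
$$

Thus $\alpha\le2(1-F)$, with strict inequality if $x_{\max}>4F$. If $x_{\max}\le4F$, then $g'(2\sqrt F)=0$, so $t_*=2\sqrt F$ and equality holds.

Finally, Eq. (7) gives $1-\alpha=\langle a\rangle^2-\mathrm{Var}(a)\le F$. Equality requires that $a=y$ and that $a$ be constant, which means $\mu=\delta_1$. ∎

### B. The upper bound

One part of $\rho$ is purified canonically, and the purification of the remainder is placed entirely on the side of subsystem $2$. Mixtures of purifications were used earlier in Refs. [4, 5]. The split used here is the truncation of $\sqrt{N\rho}$ at the level $t_*$.

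Let $\hat a=U\,\mathrm{diag}(a_i)\,U^\dagger$, where $a_i=\min(y_i,t_*)$. With normalized maximally entangled vectors $\Phi$, put

$$
|\chi\rangle=(\hat a\otimes I_{\bar1\bar2})\,|\Phi\rangle_{1\bar1}|\Phi\rangle_{2\bar2}.
$$

Its marginal on $12$ is $\hat a^2/N\le\rho$. Take $V=\mathbb C^{N_1}\oplus\mathbb C$, the first summand being $\bar1$. Then

$$
\sigma=\mathrm{tr}_{\bar2}|\chi\rangle\langle\chi|\ \oplus\ (\rho-\hat a^2/N)
$$

is an extension of $\rho$.

Split the space of $1V$ into the span of $\Phi_{1\bar1}$, its orthogonal complement in $1\bar1$, and the last summand. The dimensions are $1$, $N_1^2-1$ and $N_1$. The state $\sigma_{1V}$ gives them the weights $p$, $\langle a^2\rangle-p$ and $1-\langle a^2\rangle$, where

$$
p\ge|\langle\Phi\otimes\Phi|\chi\rangle|^2=\langle a\rangle^2 .
$$

Pinching onto these three subspaces does not decrease the entropy. Therefore

$$
S(\sigma_{1V})\le\ln3+\Big[2\big(\langle a^2\rangle-\langle a\rangle^2\big)+1-\langle a^2\rangle\Big]\ln N_1 .
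$$

By Eq. (7) the bracket equals $\alpha$. This proves Theorem 1(a). ∎

If $a$ is replaced by $y$, then $\chi$ is the canonical purification, and its entanglement is by definition the reflected entropy [11]. Only two subspaces then occur, so every state satisfies

$$
E_P(\rho)\le S_R(\rho)\le2(1-F)\ln N_1+\ln2 . \tag{8}
$$

For random states, these two sectors and their weights were identified in Ref. [13].

## IV. An additive lower bound

In this section $\rho$ is an arbitrary finite-dimensional bipartite state. Let $T(z)$ be a function whose values are operators on $12$. It is called *admissible* for $\rho$ if it is bounded on the strip $0\le\mathrm{Re}\,z\le1$, analytic in a neighborhood of this strip, and satisfies

$$
T(0)\rho=\rho,\qquad \|T(is)\|\le1\quad(s\in\mathbb R).
$$

With the probability density $b(s)=\pi/[2(1+\cosh\pi s)]$, define

$$
\mathcal B(\rho,T)=\frac12S(\rho)+\mathrm{Re}\,\mathrm{tr}[\rho\,T'(0)]-\int_{\mathbb R}b(s)\ln\|T(1+is)\|_R\,ds . \tag{9}
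$$

**Theorem 2.** *If $T^{(j)}$ is admissible for $\rho^{(j)}$, $j=1,\dots,n$, then*

$$
E_P\big(\rho^{(1)}\otimes\dots\otimes\rho^{(n)}\big)\ge\sum_{j=1}^n\mathcal B\big(\rho^{(j)},T^{(j)}\big).
$$

*In particular, $E_P^\infty(\rho)\ge\mathcal B(\rho,T)$ for every admissible $T$.*

The combination of entropies that appears in the proof is the one defining an additive correlation measure of Levin and Smith [17], who showed that their measure is at most $E_P^\infty$. What is new is a bound on this combination that holds uniformly over all extensions. Differentiating an interpolation inequality to obtain an entropy inequality is a known method, used for example in Ref. [18] and, for uncertainty relations, in Ref. [19].

Hirschman's inequality [20] is needed in the following form. Let $f$ be bounded and continuous on the strip and analytic in its interior, with $|f(is)|\le1$ for real $s$. Then, for $0<\theta<1$,

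$$
\ln|f(\theta)|\le\frac{\sin\pi\theta}{2}\int_{\mathbb R}\frac{\ln|f(1+is)|}{\cosh\pi s+\cos\pi\theta}\,ds . \tag{10}
$$

**Lemma 1.** *For an operator $T$ on $12$ and an operator $Y\ge0$ on $1V$,*

$$
\mathrm{tr}_2\big[T(Y\otimes I_2)T^\dagger\big]\le\|T\|_R^2\;I_1\otimes\mathrm{tr}_1Y .
$$

*Proof.* By Eq. (4), the left side is $\sum_as_a^2E_aYE_a^\dagger$, a sum of positive terms. Replace each $s_a$ by $\|T\|_R$ and complete the $E_a$ to an orthonormal basis of the operators on $1$. For such a basis, $\sum_aE_aYE_a^\dagger=I_1\otimes\mathrm{tr}_1Y$. ∎

*Proof of Theorem 2.* The function $\bigotimes_jT^{(j)}(z)$ is admissible for the product state. Each term of Eq. (9) is additive, because $\mathrm{tr}[\rho^{(j)}T^{(j)}(0)]=1$ and $\|\cdot\|_R$ is multiplicative. It is therefore enough to treat $n=1$.

Let $\sigma$ be an extension of $\rho$, with marginals $\omega=\sigma_{1V}$ and $\nu=\sigma_V$. Powers of a state are taken on its support and are zero on its kernel. Identity factors are omitted. Define

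$$
f(z)=\mathrm{tr}\Big[\sigma^{1/2}\,\omega^{z/2}\,T(z)\,\nu^{-z/2}\,\omega^{z/2}\,\sigma^{(1-z)/2}\Big].
$$

This function is bounded on the strip and analytic in a neighborhood of it.

*The line $\mathrm{Re}\,z=0$.* Here $f(z)=\mathrm{tr}[\sigma^{1/2}K\sigma^{1/2}]$ for a contraction $K$. Hence $|f(z)|\le1$.

*The line $\mathrm{Re}\,z=1$.* Here $\sigma^{(1-z)/2}$ is a contraction, and $\|\sigma^{1/2}\|_2=1$. Put $Y=\nu^{-z/2}\omega\,\nu^{-\bar z/2}\ge0$. Its partial trace $\mathrm{tr}_1Y$ is the support projection of $\nu$. The Cauchy–Schwarz inequality and Lemma 1 give

$$
|f(z)|^2\le\big\|\omega^{z/2}T(z)\nu^{-z/2}\omega^{z/2}\big\|_2^2=\mathrm{tr}\Big[\omega\;\mathrm{tr}_2\big[T(z)(Y\otimes I_2)T(z)^\dagger\big]\Big]\le\|T(z)\|_R^2 .
$$

*The point $z=0$.* The contraction $T(0)$ fixes every vector in the support of $\rho$, and therefore so does $T(0)^\dagger$. Thus $T(0)$, $T(0)^\dagger$ and the support projections of $\omega$ and $\nu$ all fix the range of $\sigma$ pointwise. It follows that $f(0)=1$ and

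$$
f'(0)=-S(\omega)+\tfrac12S(\nu)+\tfrac12S(\sigma)+\mathrm{tr}[\rho\,T'(0)] .
$$

Insert the bound on $|f(1+is)|$ in Eq. (10), divide by $\theta$, and let $\theta\downarrow0$. The left side tends to $\mathrm{Re}f'(0)$. On the right, the kernel tends to $b(s)$ and is at most $\pi/(2\cosh\pi s)$ for $\theta\le1/2$. The logarithm is bounded above. Fatou's lemma then gives

$$
S(\omega)\ge\tfrac12\big[S(\nu)+S(\sigma)\big]+\mathrm{Re}\,\mathrm{tr}[\rho\,T'(0)]-\int b(s)\ln\|T(1+is)\|_R\,ds .
$$

The Araki–Lieb inequality gives $S(\nu)+S(\sigma)\ge S(\rho)$. Taking the infimum over $\sigma$ completes the proof. ∎

## V. Evaluation of the lower bound for random states

The identity has $\|I\|_R=\sqrt N$. It is shown first that a randomly rotated traceless matrix of the same Hilbert–Schmidt norm has a realignment norm smaller by a factor of order $N_1$. Removal of the trace, or centering, also plays a role in Ref. [14].

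A good family $T(z)$ must therefore lose its trace between $z=0$ and $\mathrm{Re}\,z=1$. It must do so while changing as slowly as possible on the eigenvectors that carry the weight of $\rho$. Such a family is constructed in Sec. V B.

### A. Realignment of a randomly rotated matrix

**Lemma 2.** *Let $2\le N_1\le N_2$ and $p=N_2$. Let $D$ be a complex diagonal matrix with $\mathrm{tr}D=0$, and let $U$ be Haar distributed. Then*

$$
\big(\mathbb E\,\|UDU^\dagger\|_R^{2p}\big)^{1/2p}\le\frac{95}{N_1}\,\|D\|_2 .
$$

The realignment of Wishart matrices was studied in Ref. [21]. The proof below combines a standard comparison of unitary and Gaussian matrices [22] with a moment argument from Refs. [23, 24].

*Proof.* Let $G$ be an $N\times N$ matrix of independent complex Gaussians of variance one, with polar decomposition $G=UP$. Then $U$ is Haar distributed and independent of $P$, and the law of $P$ is invariant under unitary conjugation.

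By Schur's lemma, the map $X\mapsto\mathbb E[PXP]$ acts on traceless matrices as a scalar $\kappa$. It sends $I$ to $NI$, and its trace as a linear map is $\mathbb E(\mathrm{tr}P)^2$. Since $\mathbb E\,\mathrm{tr}P^2=N^2$ and $\mathbb E\,\mathrm{tr}P^4=2N^3$, Hölder's inequality gives $(\mathbb E\,\mathrm{tr}P)^2\ge N^3/2$. As $N\ge4$,

$$
\kappa=\frac{\mathbb E(\mathrm{tr}P)^2-N}{N^2-1}\ge\frac{7N}{15},\qquad \mathbb E[GDG^\dagger\mid U]=\kappa\,UDU^\dagger .
$$

Let $G'$ be an independent copy of $G$. Then $\mathbb E[G'DG'^\dagger]=0$. The matrices $H_\pm=(G\pm G')/\sqrt2$ are again independent copies of $G$, and

$$
GDG^\dagger-G'DG'^\dagger=H_+DH_-^\dagger+H_-DH_+^\dagger .
$$

Jensen's inequality and the triangle inequality now give

$$
\big(\mathbb E\|UDU^\dagger\|_R^{2p}\big)^{1/2p}\le\frac2\kappa\big(\mathbb E\|Z\|^{2p}\big)^{1/2p},\qquad Z=(GDG'^\dagger)^R=\sum_kD_k\,G_k\otimes\overline{G'_k}. \tag{11}
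$$

Here $G_k$ is the $k$th column of $G$, written as an $N_1\times N_2$ matrix.

For $k,l\in\{1,\dots,N\}^p$, Wick's formula gives

$$
m(k,l):=\mathbb E\,\mathrm{tr}\big(G_{k_1}G_{l_1}^\dagger\cdots G_{k_p}G_{l_p}^\dagger\big)=\sum_{\pi\in S_p}w_\pi\,\mathbf 1[l=k\circ\pi].
$$

The numbers $w_\pi\ge0$ do not depend on $k$ or $l$, and their sum is $W=\mathbb E\,\mathrm{tr}(G_1G_1^\dagger)^p$. If $m(k,l)\ne0$, then $l$ is a rearrangement of $k$. Bounding one factor $m(k,l)$ by $W$ and summing the other over $l$ gives

$$
\mathbb E\|Z\|^{2p}\le\mathbb E\,\mathrm{tr}(ZZ^\dagger)^p=\sum_{k,l}m(k,l)^2\prod_{j=1}^p|D_{k_j}|^2\le W^2\|D\|_2^{2p}.
$$

Two standard Gaussian estimates [25] are $\mathbb E\|G_1\|\le2\sqrt{2N_2}$ and $\mathbb P(\|G_1\|>\mathbb E\|G_1\|+u)\le e^{-u^2}$. The second implies $\mathbb E(\|G_1\|-\mathbb E\|G_1\|)_+^{2p}\le p!\le p^p$. Since $W\le N_1\mathbb E\|G_1\|^{2p}$ and $N_1^{1/N_2}\le3^{1/3}$,

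$$
W^{1/p}\le3^{1/3}(2\sqrt2+1)^2N_2\le22N_2 .
$$

The right side of Eq. (11) is thus at most $(30/7N)\cdot22N_2\|D\|_2\le95\|D\|_2/N_1$. ∎

### B. Construction of the analytic family

Real numbers $c_i\in[-1,1]$ are chosen first. If $t_*>0$, put

$$
c_i=\frac{2\min(y_i,t_*)}{t_*}-1 .
$$

If $t_*=0$, the rank $r$ of $\rho$ is less than $N/2$, because $g'(t)=t(2r/N-1)$ for small $t>0$. In this case put $c_i=1$ when $x_i>0$, and $c_i=-r/(N-r)$ when $x_i=0$.

In both cases $\langle c\rangle=0$, and $c_i=-1$ can occur only if $x_i=0$. By Eq. (7),

$$
\Big\langle x\,\frac{1-c}{1+c}\Big\rangle=\big\langle y\,(t_*-y)_+\big\rangle=1-\alpha . \tag{12}
$$

Here and below, terms with $x_i=0$ are omitted from averages weighted by $x$.

Large eigenvalues reduce the term $S(\rho)/2$ in Eq. (9). To compensate for this, let $k_i=\max(1,y_i/2)$. Since $t_*\le2$, one has $c_i=1$ whenever $k_i>1$. Let $c_\pm$ denote the positive and negative parts of $c$, so that $\langle c_+\rangle=\langle c_-\rangle\le1/2$. Define

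$$
\phi(z)=\frac{\langle c_+k^z\rangle}{\langle c_+\rangle},\qquad
c_i(z)=\begin{cases}c_i\,k_i^{\,z},&c_i\ge0,\\ c_i\,\phi(z),&c_i<0,\end{cases}
$$

with $\phi=1$ if all the $c_i$ vanish. These functions are entire and have the following properties.

1. For all $z$, $\langle c(z)\rangle=0$.
2. For real $s$, $c_i(-is)=\overline{c_i(is)}$.
3. For $\mathrm{Re}\,z\ge0$, $|c_i(-z)|\le|c_i|$.
4. For $\mathrm{Re}\,z=1$, $\langle|c(z)|^2\rangle\le3/2$.

The first three follow directly from the definition. For the fourth, the Cauchy–Schwarz inequality gives $\langle c_-\rangle|\phi(z)|^2\le\langle c_+k^2\rangle$. Hence

$$
\langle|c(z)|^2\rangle\le2\langle c_+k^2\rangle\le2\big(\langle c_+\rangle+\langle x\rangle/4\big)\le3/2 .
$$

Now set $T(z)=U\,\mathrm{diag}(T_i(z))\,U^\dagger$, where

$$
T_i(z)=\frac{N_1^{-z}+c_i(z)}{1+N_1^{-z}\,c_i(-z)}\quad\text{if }|c_i|<1,\qquad T_i(z)=c_i(z)\quad\text{if }|c_i|=1. \tag{13}
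$$

For constant $c_i(z)$, the first expression is an automorphism of the unit disc evaluated at $N_1^{-z}$.

By property 3, the denominator has modulus at least $1-|c_i|>0$ on the strip. So $T$ is bounded there and analytic in a neighborhood. On the imaginary axis, the first expression has modulus one by property 2, and the second has modulus at most one by property 3. Also $T_i(0)=1$ whenever $x_i>0$. Thus $T$ is admissible for $\rho$.

### C. Proof of Theorem 1(b)

*The derivative at the origin.* For every $i$ with $x_i>0$, both cases of Eq. (13) give

$$
T_i'(0)=-\frac{1-c_i}{1+c_i}\ln N_1+\frac{2c_i'(0)}{1+c_i}.
$$

When $c_i\ge0$, the last term equals $\ln k_i$. When $c_i<0$, one has $k_i=1$. Together with Eq. (12), this gives

$$
\mathrm{tr}[\rho\,T'(0)]=-(1-\alpha)\ln N_1+\langle x\ln k\rangle-\phi'(0)\Big\langle\frac{2x\,c_-}{1+c}\Big\rangle .
$$

If $x_i>0$ and $c_i<0$, then $y_i<t_*/2$, so $2x_i/(1+c_i)=t_*y_i\le2$. The subtracted term is therefore at most

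$$
2\phi'(0)\langle c_-\rangle=2\langle\ln k\rangle\le\frac14 ,
$$

where $\ln k\le x/8$ was used. Moreover, $\ln k\ge\frac12\ln x-\ln2$ and $\langle x\ln x\rangle=\ln N-S(\rho)$. Since $\ln2+1/4<1$,

$$
\frac12S(\rho)+\mathrm{tr}[\rho\,T'(0)]\ge\frac12\ln N-(1-\alpha)\ln N_1-1 . \tag{14}
$$

*The line $\mathrm{Re}\,z=1$.* Let $C(z)=U\,\mathrm{diag}(c_i(z))\,U^\dagger$. For $|c_i|<1$,

$$
|T_i(z)-c_i(z)|=\frac{1}{N_1}\,\frac{|1-c_i(z)c_i(-z)|}{|1+N_1^{-z}c_i(-z)|}\le\frac{2}{N_1}\big(1+|c_i(z)|\big),
$$

and the difference is zero for $|c_i|=1$. By property 4,

$$
\|T(z)-C(z)\|_R\le\|T(z)-C(z)\|_2\le\frac{5\sqrt N}{N_1}.
$$

Put $J=\int b(s)\,\|C(1+is)\|_R\,ds$. The functions $c_i(z)$ do not depend on $U$. Properties 1 and 4, Lemma 2 and Minkowski's inequality give

$$
(\mathbb E J^{2p})^{1/2p}\le95\sqrt{3/2}\;\frac{\sqrt N}{N_1},\qquad p=N_2 .
$$

By Markov's inequality, $J$ exceeds $\sqrt e$ times this bound with probability at most $e^{-N_2}$. Outside that event, $J\le192\sqrt N/N_1$. Concavity of the logarithm then gives

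$$
\int b(s)\ln\|T(1+is)\|_R\,ds\le\frac12\ln N-\ln N_1+\ln197 . \tag{15}
$$

Equations (14) and (15) yield

$$
\mathcal B(\rho,T)\ge\alpha\ln N_1-1-\ln197\ge\alpha\ln N_1-7 .
$$

The event does not depend on the number of copies, so Theorem 2 gives the claim for all $n$. ∎

Theorem 2 also allows the factors to be different. If each $\rho^{(j)}$ lies in its own event above, then

$$
E_P\Big(\bigotimes_{j=1}^n\rho^{(j)}\Big)\ge\sum_{j=1}^nE_P(\rho^{(j)})-(7+\ln3)\,n .
$$

No independence between the factors is required. In particular, with probability at least $1-2e^{-N_2}$, the pair $\rho\otimes\bar\rho$ violates additivity by at most a constant.

## VI. Entanglement transitions

Let $N_1\to\infty$ with $N_2\ge N_1$. Suppose that the spectrum is independent of $U$, and that its rescaled empirical measure converges weakly in probability to a law $\mu$ of mean one. Theorem 1, applied conditionally on the spectrum, and Proposition 1 give

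$$
\frac{E_P(\rho)}{\ln N_1}\to\alpha(\mu),\qquad\frac{E_P^\infty(\rho)}{\ln N_1}\to\alpha(\mu) \tag{16}
$$

in probability. A transition will mean a parameter value at which this limit is not analytic. The decimal values below are numerical evaluations of the displayed formulas.

### A. Large deviations of the minimum eigenvalue

Take $M=N$ and condition on $N\lambda_{\min}\ge\zeta$, where $0\le\zeta<1$. The unconditioned state $\rho_0$ is uniformly distributed on the set of density matrices [15]. The conditioned state therefore has exactly the law of $\zeta I/N+(1-\zeta)\rho_0$. Its limiting density is the one found in Ref. [3], for which

$$
x_{\max}=4-3\zeta,\qquad\sqrt{F(\zeta)}=\frac1\pi\int_0^2\sqrt{4-u^2}\,\sqrt{\zeta+(1-\zeta)u^2}\,du .
$$

The function $\sqrt{F(\zeta)}$ is analytic on $(0,1)$. It is concave and is maximal at $\zeta=1$, so it is nondecreasing. Also $F(0)=64/(9\pi^2)<1$. Hence the equation $4-3\zeta=4F(\zeta)$ has exactly one root,

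$$
\zeta_-\approx0.199 .
$$

For $\zeta\ge\zeta_-$ the law is in region III, and $\alpha=2(1-F(\zeta))$. For $\zeta<\zeta_-$ it is in region II, and $\alpha$ is strictly below this analytic function. Thus $\zeta_-$ is a transition.

At $\zeta=0$ there is no constraint. Equation (5) then gives $t_*\approx1.678$ and $\alpha\approx0.557$.

### B. Large deviations of the maximum eigenvalue

Take $M=N$ and condition on $N\lambda_{\max}\le\zeta$. Since $x\le\zeta$ implies $F\ge1/\zeta$, every such spectrum lies in region III when $1<\zeta\le2$.

For $4/3\le\zeta\le4$, the limiting density was obtained by the Coulomb gas method in Ref. [2] and is quoted from there:

$$
\frac{\zeta^2+2(\zeta-2)(\zeta-2x)}{\pi\zeta^2\sqrt{x(\zeta-x)}},\qquad0<x<\zeta .
$$

The substitution $x=\zeta\sin^2\theta$ gives $\sqrt F=2(\zeta+4)/(3\pi\sqrt\zeta)$. The condition $x_{\max}\le4F$ becomes

$$
\zeta\le\zeta_+=\frac{16}{3\pi-4}\approx2.949 .
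$$

Consequently,

$$
\alpha=2-\frac{8(\zeta+4)^2}{9\pi^2\zeta},\qquad\frac43\le\zeta\le\zeta_+ ,
$$

and $\alpha$ is strictly below this expression for $\zeta_+<\zeta\le4$. Thus $\zeta_+$ is also a transition.

The PPT thresholds $1/2$ and $4-\sqrt6$ of Ref. [3] both lie inside region III. At these points $\alpha$ is analytic and positive, with values of about $0.11$ and $0.21$. The preparation cost is therefore proportional to $\ln N_1$ on both sides of each PPT threshold.

### C. Unconstrained tripartite states

If $M\le N/2$, the rank of $\rho$ is at most $N/2$, so $\alpha=1$ already at finite size. With probability at least $1-e^{-N_2}$,

$$
\ln N_1-7\le E_P^\infty(\rho)\le E_P(\rho)\le\ln N_1 .
$$

The last inequality comes from taking $V$ to be trivial.

Now let $M/N\to Q$. The law (3) gives mass $\min(1,Q)$ to $x>0$. Hence $\alpha=1$ for $Q\le1/2$ and $\alpha<1$ for $Q>1/2$. This is the first transition.

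Region III requires $1+Q^{-1/2}\le2\sqrt F$, which fails for $Q\le1$. For $Q\ge1$, the moment of order one half of Eq. (3) is

$$
\sqrt F={}_2F_1\big(\tfrac12,-\tfrac12;2;Q^{-1}\big)=1-\frac1{8Q}-\frac1{64Q^2}-\cdots .
$$

All coefficients after the first are negative, so $F$ is increasing and analytic for $Q>1$. The second transition is therefore at the unique root of $1+Q^{-1/2}=2\sqrt F$,

$$
Q_c\approx1.503 .
$$

### D. Monogamy and the reflected entropy

Theorem 1 gives a quantitative form of the trade-off observed in Ref. [3]. Once the Schmidt eigenvalues between $A$ and $B$ are fixed, no tripartite pure state has $E_P(\rho_{12})$ above $\alpha\ln N_1+\ln3$. By part (b), no bound depending only on these eigenvalues and the dimensions can improve on this by more than $7+\ln3$.

In terms of the log negativity $E_{LN}(A{:}B)=\ln(NF)$, Eq. (8) reads

$$
E_P(\rho_{12})\le2\Big(1-\frac{e^{E_{LN}(A:B)}}{N}\Big)\ln N_1+\ln2 .
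$$

Random states in region III attain this bound up to a constant. For them, on the event of Theorem 1(b),

$$
0\le S_R-E_P^\infty\le7+\ln2 .
$$

The canonical purification is thus nearly optimal in region III, even against joint purifications of many copies.

For any spectrum, on the same event, Eqs. (6) and (8) give

$$
E_P^\infty-\tfrac12S_R\ge(\alpha-1+F)\ln N_1-8 .
$$

By Proposition 1, the coefficient is positive for every limiting law of mean one other than $\delta_1$. The two proposed duals of the entanglement wedge cross section, $E_P$ and $S_R/2$, therefore differ at leading order for random tripartite states at every $Q\in(0,\infty)$.

## VII. Summary and conclusions

The entanglement of purification and its regularization have been determined, up to a universal additive constant and with high probability, for states with any prescribed spectrum and Haar random eigenvectors. Up to this constant, such states are the most expensive ones with their spectrum, and preparing many copies together does not reduce their cost.

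The near-optimal purification depends on the region of the spectrum. For rank at most $N/2$, the whole purifying system can be given to one party. For $N\lambda_{\max}\le4F$, the canonical purification can be used. In between, the two are combined by truncating $\sqrt{N\rho}$. Changing the environment dimension, or imposing a large deviation of either extreme Schmidt eigenvalue, moves the state between these regions.

The term of order one has not been identified, so exact additivity for these states remains undecided. The cost with unrestricted classical communication is a different quantity and is not determined here.
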